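\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\spn}{spn}

\begin{document}
\title[A bound for the fourth central moment]{A Short Proof of a Bound for the Fourth Central Moment on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharma, Kumar, Saini and Devi bounded the fourth central moment of a random variable with values in $[m,M]$ in terms of $m$, $M$, the mean and the variance. We obtain their inequality in one line from the difference of two squares. The equality cases then give the exact maximum of this moment for a prescribed interval, mean and variance. We also give short proofs of their related bounds for the spread of a matrix with real eigenvalues and the span of a polynomial with real roots.
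\end{abstract}

\thanks{AMS classification 60E15, 15A42, 12D10}
\keywords{Central moments, Kurtosis, Positive linear functionals, Spread, Span}
\maketitle

\section{Introduction}

This note concerns the main theorem of Sharma, Kumar, Saini and Devi \cite[Theorem 2.1]{sksd}. Let $X$ be a random variable with values in $[m,M]$, mean $\mu_1'$ and central moments $\mu_k=\E(X-\mu_1')^k$. The theorem states that
\begin{equation}\label{main}
\mu_4\le\alpha\mu_2+\beta,
\end{equation}
where
\begin{equation}\label{alpha}
\alpha=\tfrac34(M-m)^2-2(\mu_1'-m)(M-\mu_1')
\end{equation}
and
\begin{equation}\label{beta}
\beta=(\mu_1'-m)(M-\mu_1')\left(\tfrac14(M-m)^2-(\mu_1'-m)(M-\mu_1')\right).
\end{equation}
In \cite{sksd} it leads to lower bounds for the spread of a matrix, in the sense of Mirsky \cite{mir}, and for the span of a polynomial.

\noindent The proof in \cite{sksd} puts $a=m-\mu_1'$ and $b=M-\mu_1'$, and starts from
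\begin{equation}\label{quartic}
\left(y+\tfrac{a+b}{2}\right)^2(y-a)(y-b)\le0,\qquad a\le y\le b.
\end{equation}
The four factors are multiplied out. The cubic terms cancel and leave
\begin{equation}\label{expanded}
y^4\le\left(\tfrac34(a+b)^2-ab\right)y^2+\left(\tfrac{(a+b)^3}{4}-(a+b)ab\right)y-\tfrac{(a+b)^2}{4}ab.
\end{equation}
This is averaged, and the coefficients are converted into $\alpha$ and $\beta$. The same expansion, with an arbitrary double root, was used earlier by Sharma, Kumar, Saini and Kapoor, and \eqref{main} is a special case of \cite[(2.7)]{sksk}. We know of no other proof.

\noindent Our model is the familiar proof of the inequalities
\begin{equation}\label{var}
\mu_2\le(\mu_1'-m)(M-\mu_1')\le\tfrac14(M-m)^2,
\end{equation}
for which see \cite{bd,mui,pop}. One averages the statement that the squared distance from $X$ to the midpoint of $[m,M]$ is at most $\frac14(M-m)^2$. We average the same statement with a weight, namely the squared distance to the midpoint from the mirror image $2\mu_1'-X$. The product of the two squared distances is an even function of $X-\mu_1'$, so no third moment can appear.

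\noindent The underlying pointwise inequality is \eqref{quartic} in other coordinates, and the credit for it belongs to \cite{sksk,sksd}. As explained after the proof, no other quadratic majorant of $y^4$ has the coefficients $\alpha$ and $\beta$. Our contribution is to recognize \eqref{main} as a comparison of two mean squares, one integrand being a bounded multiple of the other. This removes the expansion \eqref{expanded}, with its cancellation of cubic terms and its unused linear coefficient. Only a binomial has to be squared, and no earlier result is needed.

\bigskip\noindent We begin with the proof of \eqref{main} (Theorem \ref{t1}, below). Its equality cases determine the largest possible $\mu_4$ for given $m$, $M$, $\mu_1'$ and $\mu_2$ (Theorem \ref{t2}). Several companion inequalities of \cite{sksd} are then obtained by the standard devices of symmetrization and convexity (Theorems \ref{t3}--\ref{t4}). The last two sections treat positive unital linear functionals on Hermitian matrices (Theorem \ref{t5}), spreads of matrices with real eigenvalues (Theorem \ref{t6}) and spans of polynomials with real roots (Theorem \ref{t7}).

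\section{Main Results}

\noindent The distribution of $X$ is arbitrary, so the discrete and continuous cases are covered together.

\begin{theorem}[{\cite[Theorem 2.1]{sksd}}]\label{t1}
If $m\le X\le M$, then $\mu_4\le\alpha\mu_2+\beta$, where $\alpha$ and $\beta$ are given by \eqref{alpha} and \eqref{beta}.
\end{theorem}

\begin{proof}
Put $Y=X-\mu_1'$, $h=\frac{M-m}{2}$ and $t=\mu_1'-\frac{m+M}{2}$. Then $\E Y=0$ and $|Y+t|\le h$. Since $Y^2-t^2=(Y+t)(Y-t)$,
\begin{equation}\label{line}
\mu_4-2t^2\mu_2+t^4=\E(Y^2-t^2)^2\le h^2\,\E(Y-t)^2=h^2(\mu_2+t^2).
\end{equation}
This is the assertion, because $(\mu_1'-m)(M-\mu_1')=h^2-t^2$ gives $\alpha=h^2+2t^2$ and $\beta=(h^2-t^2)t^2$.
\end{proof}

\bigskip\noindent Equality holds in \eqref{line} exactly when, almost surely, $|Y+t|=h$ or $Y=t$. That is,
\begin{equation}\label{eq}
X\in\{m,\ \mu_1'+t,\ M\}\quad\text{almost surely}.
\end{equation}
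This also justifies the uniqueness claim made in the introduction. Suppose that $m<\mu_1'<M$ and that $y^4\le\alpha y^2+\gamma y+\beta$ on $[a,b]$. The mean-zero law on $\{a,b\}$ gives equality in \eqref{main}, so the two sides agree at $y=b\ne0$. This determines $\gamma$.

\noindent Applying Theorem \ref{t1} on a possibly larger interval gives the best bound for every value of the variance. The extremal laws have at most three atoms, as one expects from classical moment theory \cite{ks}.

\begin{theorem}\label{t2}
Fix $m<\mu_1'<M$. Let $d$ be the larger and $e$ the smaller of $\mu_1'-m$ and $M-\mu_1'$, and fix $\mu_2\in[0,de]$. Among random variables in $[m,M]$ with mean $\mu_1'$ and variance $\mu_2$,
\begin{equation}\label{sharp}
\max\mu_4=
\begin{cases}
d^2\mu_2-\mu_2^2+\mu_2^3/d^2 & \text{if }\mu_2\le\frac12d(d-e),\\[2pt]
\alpha\mu_2+\beta & \text{if }\mu_2>\frac12d(d-e).
\end{cases}
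\end{equation}
\end{theorem}

\begin{proof}
Replacing $X$ by $m+M-X$ changes none of $d,e,\alpha,\beta,\mu_2,\mu_4$. We may therefore assume that $-d\le Y\le e$ and $t=\frac{d-e}{2}\ge0$. For $0\le s\le e$, let $P_s$ be the law with mass $\frac{s}{d+s}$ at $-d$ and mass $\frac{d}{d+s}$ at $s$. It is carried by $[-d,e]$ and has mean $0$, variance $ds$ and fourth moment $ds(d^2-ds+s^2)$.

If $dt<\mu_2\le de$, then $t<e$ and some mixture of $P_t$ and $P_e$ has variance $\mu_2$. This mixture is carried by $\{-d,t,e\}$, so by \eqref{eq} it attains the bound of Theorem \ref{t1}.

If $\mu_2\le dt$, put $s=\mu_2/d$, so that $0\le s\le\min(t,e)$. Since $e=d-2t\le d-2s$, we may apply Theorem \ref{t1} to $Y$ on the interval $[-d,d-2s]$. Its midpoint is $-s$, so the three points in \eqref{eq} are now $-d$, $s$ and $d-2s$. The law $P_s$ has the same mean and variance as $Y$ and attains the resulting bound. Hence the maximum is $ds(d^2-ds+s^2)$, which is the first expression in \eqref{sharp}.
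\end{proof}

\bigskip\noindent On numerical evidence, Meer and Weeks \cite[(39)]{mw} proposed the first expression in \eqref{sharp}, divided by $\mu_2^2$, as an upper bound for the kurtosis at all positive variances. Theorem \ref{t2} confirms this for $0<\mu_2\le\frac12d(d-e)$. It fails in general: for the uniform law on $\{0,1,2\}$ in $[0,2]$, the expression equals $\frac{14}{27}$, while $\mu_4=\frac23$.

\noindent Corollary 2.2 and Theorem 2.5 of \cite{sksd} are deduced there from \eqref{main}. They follow more quickly from the standard formulas for the moments of the difference of two independent copies of $X$.

\begin{theorem}\label{t3}
If $m\le X\le M$ and $r=M-m$, then
\begin{equation}\label{sym}
\mu_4+3\mu_2^2\le r^2\mu_2\le r^2(\mu_1'-m)(M-\mu_1')\le\frac{r^4}{4}
\end{equation}
and
\begin{equation}\label{prod}
\mu_2\mu_4\le\frac{4}{3^5}\,r^6.
\end{equation}
\end{theorem}

\begin{proof}
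Let $Y'$ be an independent copy of $Y$. Both have mean zero and $|Y-Y'|\le r$, so
\[
2\mu_4+6\mu_2^2=\E(Y-Y')^4\le r^2\,\E(Y-Y')^2=2r^2\mu_2.
\]
The rest of \eqref{sym} comes from \eqref{var}, that is, from $\mu_2+t^2=\E(Y+t)^2\le h^2$. The numbers $\frac32\mu_2$, $\frac32\mu_2$ and $r^2-3\mu_2$ are nonnegative and have sum $r^2$. By \eqref{sym} and the arithmetic--geometric mean inequality,
\[
\mu_2\mu_4\le\mu_2^2(r^2-3\mu_2)\le\frac49\left(\frac{r^2}{3}\right)^3.\qedhere
\]
\end{proof}

\bigskip\noindent For $n\ge2$ real numbers $x_1,\dots,x_n$ with arithmetic mean $\overline x$, write $m_k=\frac1n\sum_{i=1}^n(x_i-\overline x)^k$. Let $c_n=n^2$ for even $n$ and $c_n=n^2-1$ for odd $n$, and let
\[
K_n=\max_{1\le j\le n-1}j(n-j)(n^2-3nj+3j^2).
\]
The next statement contains Corollary 2.3 and Theorem 2.4 of \cite{sksd}.

\begin{theorem}\label{t4}
If $n\ge2$, $m\le x_i\le M$ for all $i$, and $r=M-m$, then
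\begin{equation}\label{finite}
m_4+3m_2^2\le\frac{c_n}{4n^2}\,r^4\qquad\text{and}\qquad m_4\le\frac{K_n}{n^4}\,r^4.
\end{equation}
\end{theorem}

\begin{proof}
The moments $m_2$ and $m_4$ are averages of even powers of linear forms in $(x_1,\dots,x_n)$, so they are convex. Each therefore attains its maximum over the cube $[m,M]^n$ at a vertex. At a vertex with $j$ coordinates equal to $m$ and the others equal to $M$,
\[
m_2=\frac{j(n-j)}{n^2}\,r^2,\qquad m_4=\frac{j(n-j)(n^2-3nj+3j^2)}{n^4}\,r^4.
\]
This proves the second inequality. Since $j(n-j)\le c_n/4$, it also gives $m_2\le c_nr^2/(4n^2)$ throughout the cube. The first inequality now follows from \eqref{sym}.
\end{proof}

\bigskip\noindent The argument for odd $n$ in the arXiv version of \cite{sksd} passes through $(M-\overline x)(\overline x-m)\le c_nr^2/(4n^2)$, which fails for the numbers $0,\frac12,1$ in $[0,1]$. Convexity avoids that step.

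\section{Bounds for functionals and spreads of matrices}

\noindent Write $\mathbb M(n)$ for the complex $n\times n$ matrices. Let $\varphi$ be a positive unital linear functional on $\mathbb M(n)$, that is, a linear functional that is nonnegative on positive semidefinite matrices and satisfies $\varphi(I)=1$. The proof of Theorem \ref{t1} carries over directly.

\begin{theorem}\label{t5}
Let $\varphi$ be a positive unital linear functional on $\mathbb M(n)$, let $A$ be Hermitian with $mI\le A\le MI$, and put $B=A-\varphi(A)I$. Then
\[
\varphi(B^4)\le\alpha\,\varphi(B^2)+\beta,
\]
where $\alpha$ and $\beta$ are given by \eqref{alpha} and \eqref{beta} with $\mu_1'=\varphi(A)$.
\end{theorem}

\begin{proof}
With $h$ and $t$ as before, $(B+tI)^2\le h^2I$. Multiplying on the left and on the right by the Hermitian matrix $B-tI$ gives $(B^2-t^2I)^2\le h^2(B-tI)^2$. Apply $\varphi$ and use $\varphi(B)=0$ to obtain \eqref{line} with $\varphi(B^k)$ in place of $\mu_k$.
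\end{proof}

\noindent When the eigenvalues of $A$ are real, its spread is $\spd(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. Theorems \ref{t3} and \ref{t4} recover the following trace bounds of \cite[Section 3]{sksd}.

\begin{theorem}\label{t6}
Let $n\ge2$, let $A\in\mathbb M(n)$ have only real eigenvalues, and put $S_k=\tr\left(A-\frac{\tr A}{n}I\right)^k$. Then
\begin{equation}\label{spread}
\spd(A)^4\ge\max\left\{\frac{4(nS_4+3S_2^2)}{c_n},\ \frac{n^3S_4}{K_n}\right\},\qquad
\spd(A)^6\ge\frac{3^5S_2S_4}{4n^2}.
\end{equation}
\end{theorem}

\begin{proof}
The eigenvalues, counted with algebraic multiplicity, have central moments $m_k=S_k/n$ and range $r=\spd(A)$. Substitute these in \eqref{finite} and \eqref{prod}.
\end{proof}

\section{Bounds for the span of a polynomial}

\noindent The span $\spn(f)$ of a polynomial with only real roots is the distance between its extreme roots. The same substitution yields \cite[Theorem 4.2]{sksd}.

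\begin{theorem}\label{t7}
Let $n\ge4$, and let $f(x)=x^n+a_2x^{n-2}+a_3x^{n-3}+\dots+a_n$ have only real roots. Then
\[
\spn(f)^4\ge\max\left\{\frac{8\left(n(a_2^2-2a_4)+6a_2^2\right)}{c_n},\ \frac{2n^3(a_2^2-2a_4)}{K_n}\right\}
\]
and
\[
\spn(f)^6\ge\frac{3^5}{n^2}\,a_2(2a_4-a_2^2).
\]
\end{theorem}

\begin{proof}
Apply \eqref{spread} to the diagonal matrix of the roots. Its trace is zero, and Newton's identities give $S_2=-2a_2$ and $S_4=2(a_2^2-2a_4)$.
\end{proof}

\end{document}
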